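# Sharp Approximation Guarantees for Factored Stochastic Policies under Arbitrary Utilities, with Minimax Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much value can be lost when a KL-regularized policy over a factorial action space is required to be a product distribution. Jerzak, Chandra and Hazra bound this loss for pairwise utilities by the squared row sums of an interaction matrix. We remove the pairwise assumption and replace their bound by a constant times the value of a log-determinant program built from the utility's mixed second differences. The bound does not depend on the number of factor levels, and it allows any additional penalty on the factor marginals. In this class it is optimal, up to a universal constant, for every interaction matrix and every regularization strength. Without the additional penalty it remains optimal for every matrix up to and including the critical strength. The same program gives the exact worst-case order of the exploitability of the best factored pair in a zero-sum game.

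## 1. Introduction

Jerzak, Chandra and Hazra (2025), henceforth JCH, learn distributions over multi-attribute profiles from conjoint data. They keep the result readable by requiring the $D$ attributes to be independent. Their factored-policy approximation theorem (Theorem A.3) bounds the cost of this requirement. For a pairwise utility with interaction ranges $\Delta_{ij}$ and KL weight $\lambda$, it states that

$$
V^\star-V^{\rm fact}\le B_\lambda(\Delta):=\frac1{8\lambda}\sum_{i=1}^D\Big(\sum_{j\ne i}\Delta_{ij}\Big)^2. \tag{1}
$$

Three questions remain. First, as JCH note, logistic, neural and institution-aware objectives need not be pairwise, so (1) may not apply to them. Second, (1) has no matching lower bound. Third, their adversarial guarantee includes the exploitability within the factored class, which need not vanish for any pair of policies. We address all three with one convex program.

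**Our contributions:** (1) An approximation bound for arbitrary utilities, which can improve on Eq. (1) by a factor of order $D$. (2) A matching example for each interaction matrix, at the same value of $\lambda$. (3) Matching upper and lower bounds for factored play in zero-sum games, with no restriction on interactions between the two players.

## 2. Background: Factored Policies as Mean-Field Approximations

**The variational view.** Under KL regularization alone, the unrestricted optimizer is a Gibbs distribution. The quantity $(V^\star-V^{\rm fact})/\lambda$ is then the error of the naive mean-field approximation to its log-partition function.

**Known error bounds.** For Ising models with coupling matrix $J$ and $\lambda=1$, Jain, Koehler and Risteski (2019) prove an error of $O((D\|J\|_F)^{2/3})$. They also treat interactions of fixed order, with dependence on the alphabet size. Augeri (2021) improves the Ising bound to $O(\sqrt D\|J\|_F)$. For quadratic models, Eldan (2020) proves the bound $3\log\det(I+{\rm Cov}\cdot(J^2)^{1/2})$, where Cov is the Gibbs covariance. Lacker, Mukherjee and Yeung (2024) allow general potentials and bound the error by squared mixed derivatives, but require a strongly log-concave density on $\mathbb R^D$.

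**What is needed here.** A conjoint utility is discrete and may contain interactions of every order. We therefore assume only a bound on how much changing one factor can alter the effect of changing another.

## 3. Results: The Cost of Factorization

**Setup.** Let $\mathcal T=\prod_{i=1}^D[L_i]$, let $p$ be a product distribution with full support, and let $\lambda>0$. Write $\bar\sigma$ for the product of the marginals of a distribution $\sigma$. Given a continuous penalty $R$ on product distributions, consider the objective

$$
\mathbb E_\sigma u-\lambda\,{\rm KL}(\sigma\|p)-R(\bar\sigma). \tag{2}
$$

Let $V^\star$ be its maximum over all distributions and $V^{\rm fact}$ its maximum over products. The setting of (1) is $R=0$. The $L_2$ penalty used elsewhere by JCH is $R_\gamma(\pi)=\gamma\sum_i\|\pi_i-p_i\|_2^2$.

**Interaction bounds.** Let $J$ be a symmetric nonnegative $D\times D$ matrix with zero diagonal and spectral radius $\rho(J)$. Write $u\in\mathcal U(J)$ if

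$$
|u(a,b)-u(a',b)-u(a,b')+u(a',b')|\le4J_{ij}
$$

whenever $a,a'$ are levels of factor $i$, $b,b'$ are levels of factor $j\ne i$, and the other factors are held at any fixed values. Every utility belongs to some $\mathcal U(J)$. The pairwise utilities in (1) belong to $\mathcal U(\Delta/2)$.

**The log-determinant program.** Define

$$
S_\lambda(J)=\max\Big\{\sum_{i<j}J_{ij}\Sigma_{ij}+\frac\lambda2\log\det\Sigma\ :\ \Sigma\succ0,\ \Sigma_{ii}=1\text{ for all }i\Big\}.
$$

This is a concave maximization over $D\times D$ correlation matrices, and $0\le S_\lambda(J)\le\sum_{i<j}J_{ij}$. Throughout, $c$ and $C$ denote positive universal constants.

### 3.1 Average-Case Policies

**Theorem 3.1 (Sharp factored-policy bound).** *Fix any $J$ and $\lambda>0$.*

*(a) For every $u\in\mathcal U(J)$ and every distribution $\sigma$,*

$$
|\mathbb E_\sigma u-\mathbb E_{\bar\sigma}u|\le\lambda\,{\rm KL}(\sigma\|\bar\sigma)+C\,S_\lambda(J). \tag{3}
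$$

*Consequently, for all $p$ and $R$,*

$$
0\le V^\star-V^{\rm fact}\le C\,S_\lambda(J).
$$

*If $\rho(J)<\lambda$, both statements also hold with $C\,S_\lambda(J)$ replaced by*

$$
-4\lambda\log\det(I-J/\lambda)\le\frac{4\sum_{i<j}J_{ij}^2}{\lambda-\rho(J)}. \tag{4}
$$

*(b) There is a pairwise $u\in\mathcal U(J)$ on binary factors such that, with uniform $p$ and $R=R_\gamma$ for any $\gamma\ge\max\{0,\rho(J)-\lambda\}$,*

$$
V^\star-V^{\rm fact}\ge c\,S_\lambda(J).
$$

The proof is in §§A.1–A.5. When $\rho(J)\le\lambda$, part (b) needs no marginal penalty. The penalty is also unnecessary for strong uniform interactions (§A.7).

**Proposition 3.2 (Strong interactions).** *Let $D\ge1296$, $R=0$, and $J_{ij}=\kappa$ for $i\ne j$, where $\kappa D\ge768\lambda$. There is $u\in\mathcal U(J)$ on $[L]^D$, with $L$ depending only on $\kappa D/\lambda$, such that under uniform $p$,*

$$
V^\star-V^{\rm fact}\ge\kappa D^2/384\ge S_\lambda(J)/192 .
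$$

For fixed $\lambda$ and $\kappa D$, this gap is linear in $D$ while $\|J\|_F$ and $L$ stay bounded. The Frobenius-norm bounds of §2 therefore cannot be extended to $\mathcal U(J)$.

### 3.2 Adversarial Minimax Policies

Let $Q(t,s)$ be a payoff on pairs of profiles. Under JCH's affine primary mechanism, the institutional payoff is the expectation of such a function. Given product references $p^A,p^B$, set

$$
\Phi(\sigma,\tau)=\mathbb E_{\sigma\otimes\tau}Q-\lambda{\rm KL}(\sigma\|p^A)+\lambda{\rm KL}(\tau\|p^B),
$$

$$
G(\pi^A,\pi^B)=\max_\sigma\Phi(\sigma,\pi^B)-\min_\tau\Phi(\pi^A,\tau).
$$

Thus $G$ adds the two players' gains from unrestricted deviations. Say that the game has *type* $(J^A,J^B)$ if $Q(\cdot,s)\in\mathcal U(J^A)$ and $Q(t,\cdot)\in\mathcal U(J^B)$ for all $s,t$.

**Theorem 3.3 (Sharp exploitability bound).** *Fix $J^A,J^B,\lambda$, and put $S^{AB}=S_\lambda(J^A)+S_\lambda(J^B)$.*

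*(a) In every game of this type, the unrestricted saddle point $(\sigma,\tau)$ satisfies $G(\bar\sigma,\bar\tau)\le C\,S^{AB}$. If $\rho(J^A),\rho(J^B)\le\lambda$, a saddle point within the factored class exists, and every such point satisfies the same bound.*

*(b) There is a game of this type in which every factored pair has $G\ge c\,S^{AB}$.*

No marginal penalty is used here. The proof is in §A.6.

### 3.3 Comparisons and Worked Cases

**Comparison with (1).** We always have $S_\lambda(\Delta/2)\le B_\lambda(\Delta)/2$. For pairwise utilities the gap itself is also at most $B_\lambda(\Delta)/2$. Both facts are proved in §A.8.

> **Example 1.** Let $J_{ij}=\Delta_{ij}/2=\beta\lambda/(D-1)$. Then (1) equals $\lambda\beta^2D/2$. By symmetry and concavity,
>
> $$S_\lambda(J)=\frac\lambda2\max_{0\le q<1}\big\{\beta Dq+(D-1)\log(1-q)+\log(1+(D-1)q)\big\}.$$
>
> | Regime | Order of $S_\lambda(J)$ | Order of improvement over (1) |
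> |---|---|---|
> | $\beta\le1/2$ | $\lambda\beta^2$ | $D$ |
> | $\beta=1$ | $\lambda\log D$ | $D/\log D$ |
> | $\beta\ge2$ | $\lambda\beta D$ | $\beta$ |

**Sparse designs.** Take $\lambda=1$, and let $J$ be $1/(2k)$ times the adjacency matrix of a $k$-regular graph. Then (4) equals $D/k$. Augeri's Ising bound is of order $D/\sqrt k$.

**Logistic choice.** Suppose a score $h\in\mathcal U(J^h)$ changes by at most $\kappa_i$ when factor $i$ changes. Interpolate bilinearly among four values of $h$ and apply the chain rule. The logistic link has first derivative at most $1/4$ and second derivative at most $1/10$ in absolute value. Hence the win probability against any fixed opponent score lies in $\mathcal U(J)$ with

$$
J_{ij}=J^h_{ij}/4+\kappa_i\kappa_j/40\qquad(i\ne j).
$$

Since $\mathcal U(J)$ is convex, averaging over opponents preserves this bound.

**Limitations.** Our constant $C$ is very large, so (4) is the bound to use numerically when it applies. When $R=0$ and $\rho(J)>\lambda$, we prove one-player optimality only in the setting of Proposition 3.2. In that regime, the bounds of §2 can be smaller for pairwise utilities. Outside the case $\rho(J^A),\rho(J^B)\le\lambda$, Theorem 3.3 gives no guarantee for an arbitrary stationary point of gradient ascent–descent.

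## Impact Statement

This work is theoretical. It quantifies the value given up for an interpretable policy, conditional on the outcome model. It does not address errors in that model.

## References

Augeri, F. (2021). A transportation approach to the mean-field approximation. *Probab. Theory Relat. Fields*. arXiv:1903.08021.

Basak, A., and Mukherjee, S. (2017). Universality of the mean-field for the Potts model. *Probab. Theory Relat. Fields*.

Bobkov, S., Götze, F., and Sambale, H. (2019). Higher order concentration of measure. *Commun. Contemp. Math.* arXiv:1709.06838.

Chatterjee, S., and Dembo, A. (2016). Nonlinear large deviations. *Adv. Math.*

Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*.

Dobrushin, R. (1970). Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.*

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*. arXiv:1811.11530.

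Fedotov, A., Harremoës, P., and Topsøe, F. (2003). Refinements of Pinsker's inequality. *IEEE Trans. Inf. Theory*.

Föllmer, H. (1982). A covariance estimate for Gibbs measures. *J. Funct. Anal.*

Jain, V., Koehler, F., and Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*. arXiv:1808.07226.

Jerzak, C. T., Chandra, P., and Hazra, R. (2025). MiniMax learning of interpretable factored stochastic policies from conjoint data, with uncertainty quantification. arXiv:2504.19043.

Lacker, D., Mukherjee, S., and Yeung, L. C. (2024). Mean field approximations via log-concavity. *Int. Math. Res. Not.* arXiv:2206.01260.

Li, Y., and Risteski, A. (2016). Approximate maximum entropy principles via Goemans–Williamson with applications to provable variational methods. *NeurIPS*. arXiv:1607.03360.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*.

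Opper, M., and Winther, O. (2001). Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling. *Phys. Rev. E*.

Raghavendra, P., and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Wainwright, M., and Jordan, M. (2003). Semidefinite relaxations for approximate inference on graphs with cycles. *NeurIPS*.

## Appendix A. Theoretical Analysis

In §§A.1–A.6 we take $\lambda=1$. The general case follows by dividing the objective and $J$ by $\lambda$, since $S_\lambda(J)=\lambda S_1(J/\lambda)$. Write $S=S_1(J)$.

The upper bound reveals the factors one at a time. We choose an initial set so that the remaining interactions have spectral radius below one. A determinant controls the remaining factors. The fourth-order term in Kullback's refinement of Pinsker's inequality pays for the initial set. That refinement states

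$$
{\rm KL}(\mu\|\mu')\ge\tfrac12\|\mu-\mu'\|_1^2+\tfrac1{36}\|\mu-\mu'\|_1^4 \tag{5}
$$

for all distributions $\mu,\mu'$ (see Fedotov, Harremoës and Topsøe, 2003).

### A.1 The Log-Determinant Program

For $w\in[0,1]^D$ and $W={\rm diag}(w)$, define

$$
\ell(w)=-\log\det(I-WJ)=\sum_{k\ge2}\tfrac1k{\rm tr}[(WJ)^k]
$$

if $\rho(WJ)<1$, and $\ell(w)=\infty$ otherwise. This function is nonnegative and nondecreasing in $w$. For a set $U$, write $\ell(U)=\ell(1_U)$.

**Lemma A.1 (Optimality conditions).** *The maximizer is $\Sigma=(\Lambda-J)^{-1}$, where $\Lambda$ is diagonal with entries $\Lambda_i=1+\delta_i$ and $\delta_i=(J\Sigma)_{ii}\ge0$. The matrix $\Sigma$ is entrywise nonnegative, and $P=\Lambda^{-1}J$ has spectrum in $(-1,1)$. Moreover,*

$$
\sum_i\min(\delta_i^2,\delta_i)\le8S,\qquad \ell_*:=-\log\det(I-P)\le2S,\qquad \sum_{i,j}\frac{J_{ij}^2}{\Lambda_i\Lambda_j}\le4S. \tag{6}
$$

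*Proof.* The objective tends to $-\infty$ at singular matrices, so a maximizer exists. Differentiating in the off-diagonal entries gives $\Sigma^{-1}=\Lambda-J\succ0$ with $\Lambda$ diagonal. The largest eigenvalue of the nonnegative matrix $\Lambda^{-1/2}J\Lambda^{-1/2}$ is thus below one. By Perron–Frobenius, $\rho(P)<1$, so $\Sigma=\sum_{k\ge0}P^k\Lambda^{-1}$ is nonnegative.

The diagonal of $(\Lambda-J)\Sigma=I$ gives the formula for $\delta_i$. Substitution yields

$$
2S=\sum_i\{\delta_i-\log(1+\delta_i)\}+\ell_* .
$$

Now use $\delta-\log(1+\delta)\ge\frac14\min(\delta^2,\delta)$ and $\ell_*\ge\frac12{\rm tr}(P^2)$. ∎

### A.2 Interactions under Marginalization

Write ${\rm osc}f=\max f-\min f$. The weight of a walk on $[D]$ is the product of the entries of $J$ along its steps.

**Lemma A.2 (Sensitivity).** *The following hold for positive distributions on finite spaces.*

1. *If $\mu\propto e^f$ and $\mu'\propto e^{f'}$, then $\|\mu-\mu'\|_1\le2\|\sqrt\mu-\sqrt{\mu'}\|_2\le\frac12{\rm osc}(f-f')$.*
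2. *If $\mu$ has two factors and the mixed differences of $\log\mu$ are at most $4\kappa$, then $\|\mu-\bar\mu\|_1\le2\kappa$.*
3. *Suppose $\log\mu\in\mathcal U(J)$ and the factors in a set $E$ are summed out. The log of the resulting marginal lies in $\mathcal U(J^E)$, where $J^E_{ij}$, for $i\neq j$, is the total weight of walks from $i$ to $j$ with all interior vertices in $E$.*

*Proof.* (1) The first inequality is Cauchy–Schwarz. For the second, let $g=f'-f$ and $\mu_s\propto e^{f+sg}$. Then $\|\partial_s\sqrt{\mu_s}\|_2=\frac12{\rm Var}_{\mu_s}(g)^{1/2}\le\frac14{\rm osc}\,g$.

(2) By (1), any two conditional laws of the second factor given the first are within $2\kappa$ in $\ell_1$. Average over the conditioning values.

(3) First sum out a single factor $k$. Fix two levels of $i$, two levels of $j$, and all other factors except $k$. Interpolate bilinearly among the four resulting functions $\log\mu$ of $t_k$, obtaining $f_{rs}$ for $r,s\in[0,1]$. With expectations under the law proportional to $e^{f_{rs}}$,

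$$
\partial_r\partial_s\log\sum_{t_k}e^{f_{rs}(t_k)}=\mathbb E[\partial_r\partial_sf]+{\rm Cov}(\partial_rf,\partial_sf).
$$

The absolute value is at most $4J_{ij}+\frac14(4J_{ik})(4J_{jk})$. So $J_{ij}+J_{ik}J_{kj}$ is a valid new bound. Induction completes the proof, since $J^E_{ij}+J^E_{ik}J^E_{kj}\le J_{ij}^{E\cup\{k\}}$. ∎

### A.3 A Second-Order Expansion

Fix $u\in\mathcal U(J)$ and a product distribution $\pi$. To prove (3), it suffices to bound

$$
\Gamma=\max_{\sigma:\ \bar\sigma=\pi}\{\mathbb E_\sigma u-\mathbb E_\pi u-{\rm KL}(\sigma\|\pi)\},
$$

because $-u$ also lies in $\mathcal U(J)$.

Delete all levels of zero marginal probability. The maximizer $\sigma$ then has full support, since $\pi$ is feasible and entropy has infinite slope at zero. By Lagrange multipliers, $\log\sigma$ equals $u$ plus a sum of single-factor functions. Hence

$$
\log\sigma\in\mathcal U(J).
$$

Conditioning on some factors preserves this bound on the others.

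Let $X\sim\sigma$. Fix any ordering of the factors, and let $\mathcal F_i$ be generated by $X_1,\dots,X_i$. Define

$$
\nu_i={\rm Law}(X_i\mid\mathcal F_{i-1})-\pi_i,\qquad x_i=(\mathbb E\|\nu_i\|_1^2)^{1/2}\le2 .
$$

For $i<j$, put

$$
M_{ij}={\rm Law}(X_i,X_j\mid\mathcal F_{i-1})-{\rm Law}(X_i\mid\mathcal F_{i-1})\otimes{\rm Law}(X_j\mid\mathcal F_{i-1}),\qquad b_{ij}=\mathbb E\|M_{ij}\|_1 .
$$

**Lemma A.3 (Expansion).** *For every ordering,*

$$
\Gamma\le\tfrac12x^\top(J-I)x-\tfrac1{36}\sum_ix_i^4+2\sum_{i<j}J_{ij}b_{ij}. \tag{7}
$$

*Proof.* Let $A$ be a matrix with mixed differences at most $4\kappa$. For zero-sum vectors $\nu,\nu'$, and a matrix $M$ with zero row and column sums,

$$
|\langle A,\nu\otimes\nu'\rangle|\le\kappa\|\nu\|_1\|\nu'\|_1,\qquad|\langle A,M\rangle|\le2\kappa\|M\|_1. \tag{8}
$$

For the first inequality, write $\nu$ as $\|\nu\|_1/2$ times a difference of distributions, and likewise $\nu'$. For the second, subtract a fixed column of $A$ from every column, then subtract each column's midrange. The pairing is unchanged, and all entries now have absolute value at most $2\kappa$.

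Let $e_a$ be the point mass at $a$. Extend $u$ multilinearly to signed measures, and expand each $e_{X_k}$ as $\pi_k+(e_{X_k}-\pi_k)$. The terms with one centered argument have mean zero. Group the terms with at least two centered arguments by their two largest such indices $i<j$. This gives

$$
\mathbb E_\sigma u-\mathbb E_\pi u=\sum_{i<j}\mathbb E\big\langle A_{ij},(e_{X_i}-\pi_i)\otimes(e_{X_j}-\pi_j)\big\rangle .
$$

Here $A_{ij}(a,b)$ evaluates $u$ at $X_1,\dots,X_{i-1}$, $t_i=a$ and $t_j=b$, and averages the other factors under $\pi$. It is $\mathcal F_{i-1}$-measurable and has mixed differences at most $4J_{ij}$.

Given $\mathcal F_{i-1}$, the tensor has mean $M_{ij}+\nu_i\otimes\mathbb E[\nu_j\mid\mathcal F_{i-1}]$. By (8), Jensen and Cauchy–Schwarz, the $(i,j)$ term is at most $2J_{ij}b_{ij}+J_{ij}x_ix_j$. Finally, the chain rule, (5) and Jensen give ${\rm KL}(\sigma\|\pi)\ge\sum_i(x_i^2/2+x_i^4/36)$. ∎

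The following quantities do not depend on the ordering:

$$
q_i(X)={\rm Law}(X_i\mid X_{-i}),\qquad z_i=(\mathbb E\|q_i(X)-\pi_i\|_1^2)^{1/2},\qquad a_i=\Big(\sum_jJ_{ij}^2\Big)^{1/2}.
$$

**Lemma A.4 (Conditional dependence).** *For every ordering:*

1. *If $U$ is a final segment of the ordering, then $\sum_{i\in U}\sum_{j>i}J_{ij}b_{ij}\le2\ell(U)$.*
2. *For $i<j$, $b_{ij}\le2\min(J_{ij},1)+2z_iz_j$.*
3. *For all $i$, $z_i\le2\min\{1,a_i+(Jx)_i\}$.*

*Proof.* (1) Assume $\ell(U)<\infty$, and let $i\in U$. Condition on $\mathcal F_{i-1}$ and sum out $E=\{k>i:k\ne j\}$. Lemma A.2 gives $b_{ij}\le2J_{ij}^E$. Appending the step $j\to i$ to the walks counted here gives distinct closed walks at $i$, with all interior vertices greater than $i$. The total weight of all such closed walks is

$$
g_i=J_{i,>i}(I-J_{>i,>i})^{-1}J_{>i,i}.
$$

So $\sum_{j>i}J_{ij}b_{ij}\le2g_i$. Successive Schur complements give $\prod_{i\in U}(1-g_i)=e^{-\ell(U)}$, with every factor positive. Hence $\sum_{i\in U}g_i\le\ell(U)$.

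(2) Condition on all factors except $i$ and $j$. Write the two conditional marginals as $\pi_i+\alpha$ and $\pi_j+\beta$, and the conditional joint law as their product plus $N$. Lemma A.2 gives $\|N\|_1\le2\min(J_{ij},1)$. Jensen gives $\mathbb E\|\alpha\|_1^2\le z_i^2$ and $\mathbb E\|\beta\|_1^2\le z_j^2$. With $\mathcal F=\mathcal F_{i-1}$,

$$
M_{ij}=\mathbb E[N\mid\mathcal F]+\mathbb E[\alpha\otimes\beta\mid\mathcal F]-\mathbb E[\alpha\mid\mathcal F]\otimes\mathbb E[\beta\mid\mathcal F].
$$

Take norms and apply Cauchy–Schwarz.

(3) Clearly $z_i\le2$. Let $\phi(t)=\sqrt{q_i(t)}$, a Euclidean vector. By Lemma A.2(1), changing factor $j$ moves $\phi$ by at most $J_{ij}$. Let $\phi_j(a)$ evaluate $\phi$ at $X_1,\dots,X_{j-1},a$ and average later factors under $\pi$. Extending $\phi_j$ linearly,

$$
\phi(X)-\mathbb E_\pi\phi=\sum_j\phi_j(e_{X_j}-\pi_j-\nu_j)+\sum_j\phi_j(\nu_j).
$$

The first sum consists of martingale differences with second moments at most $J_{ij}^2/2$. The $j$th term of the second sum has norm at most $J_{ij}\|\nu_j\|_1/2$. Thus

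$$
(\mathbb E\|\phi(X)-\mathbb E_\pi\phi\|_2^2)^{1/2}\le a_i/\sqrt2+(Jx)_i/2 .
$$

For an independent copy $X'$ we have $\pi_i=\mathbb Eq_i(X')$. Therefore

$$
z_i^2\le4\mathbb E\|\phi(X)-\phi(X')\|_2^2\le8\mathbb E\|\phi(X)-\mathbb E_\pi\phi\|_2^2,
$$

which proves the claim. ∎

### A.4 Choice of Ordering and the Upper Bound

**Lemma A.5 (Determinant rounding).** *Let $w\in[0,1]^D$ be supported on a set $N$, with $\ell(w)<\infty$. Let $0\le k_i\le1/2$ for $i\in N$. There is $U\subseteq N$ such that*

$$
\ell(U)+\sum_{i\in N\setminus U}k_i\le\ell(w)+2\sum_{i\in N}(1-w_i)k_i .
$$

*Proof.* Round the coordinates in $N$ one at a time, tracking the potential

$$
\ell(w)+\sum_{i\text{ rounded to }0}k_i+2\sum_{i\text{ unprocessed}}(1-w_i)k_i .
$$

Hold all coordinates except $i$ fixed. A Schur complement in $I-W^{1/2}JW^{1/2}$ shows that $\ell(w)=\ell_0-\log(1-w_ig)$, where $\ell_0$ and $g\ge0$ do not depend on $w_i$. It is finite exactly when $w_ig<1$.

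If $g\ge k_i$, round to $0$. The potential changes by at most $-w_ik_i+k_i-2(1-w_i)k_i\le0$.

If $g<k_i\le1/2$, round to $1$. The potential changes by

$$
\log\Big(1+\frac{(1-w_i)g}{1-g}\Big)-2(1-w_i)k_i\le0 .
$$

Let $U$ be the set of coordinates rounded to $1$. ∎

*Proof of Theorem 3.1(a).* Since ${\rm KL}(\sigma\|p)={\rm KL}(\sigma\|\bar\sigma)+{\rm KL}(\bar\sigma\|p)$, comparing any $\sigma$ with $\bar\sigma$ in (2) shows that the value bound follows from (3). It remains to bound $\Gamma$.

If $\rho(J)<1$, then (7) and Lemma A.4(1) with $U=[D]$ give $\Gamma\le-4\log\det(I-J)$. For $|y|\le\rho(J)$ we have $-\log(1-y)-y\le y^2/\{2(1-\rho(J))\}$. Summing over the eigenvalues of $J$ and using ${\rm tr}J=0$ proves (4). We now treat general $J$, with $\Lambda,\delta,P$ from Lemma A.1.

*Step 1 (ordering).* Put $\eta=10^{-6}$ and $c_i=z_i(Jz)_i$. Partition the factors into

$$
H=\{i:\delta_i>\eta\},\qquad B=\{i\notin H:c_i>1/\eta\},\qquad N=[D]\setminus(H\cup B).
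$$

Apply Lemma A.5 with $w_i=1/\Lambda_i$ and $k_i=\eta c_i/2$ on $N$, and multiply by $2/\eta\geq1$. Since $\ell(w)\le\ell_*$ and $1-w_i\le\delta_i$ on $N$, we obtain $U\subseteq N$ with

$$
\ell(U)+\sum_{i\in N\setminus U}c_i\le\frac2\eta\ell_*+2\sum_{i\in N}\delta_ic_i. \tag{9}
$$

No ordering has been used so far. Now order the factors with $U$ last, and define $x$ and $b$ for this ordering. Set

$$
\mathcal E=x^\top(\Lambda-J)x\ge0,\qquad K=\sum_{i<j}J_{ij}\min(J_{ij},1).
$$

In (7), use Lemma A.4(1) for $i\in U$ and Lemma A.4(2) for $i\notin U$. This gives

$$
\Gamma\le-\tfrac12\mathcal E+\sum_i\big(\tfrac12\delta_ix_i^2-\tfrac1{36}x_i^4\big)+4\Big(K+\ell(U)+\sum_{i\notin U}c_i\Big). \tag{10}
$$

*Step 2 (deterministic terms).* Write $\|y\|_\Lambda^2=\sum_i\Lambda_iy_i^2$. Let $v_i=1$ on $H$ and $v_i=a_i$ off $H$. By (6), $\sum_{i\in H}\Lambda_i\le CS$.

The columns of $\hat J=\Lambda^{-1/2}J\Lambda^{-1/2}$ have Euclidean norm at most one, and $\Lambda_i\le2$ off $H$. Hence

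$$
\sum_{i\notin H}\Lambda_ia_i^2\le4\sum_j\Lambda_j\sum_i\hat J_{ij}^2\le4\sum_{j\in H}\Lambda_j+8\|\hat J\|_F^2\le CS .
$$

Thus $\|v\|_\Lambda^2\le CS$. Since $J\prec\Lambda$, we also have

$$
K\le\sum_{i\notin H}a_i^2+1_H^\top J1_H\le\|v\|_\Lambda^2\le CS .
$$

*Step 3 (comparison of $z$ with $x$).* The matrix $P$ is a self-adjoint contraction for $\|\cdot\|_\Lambda$, and $\mathcal E=\langle x,(I-P)x\rangle_\Lambda$. On $[-1,1]$, both $(1-y)^2$ and $(1-y^2)^2$ are at most $2(1-y)$. So $\|Px-x\|_\Lambda^2$ and $\|P^2x-x\|_\Lambda^2$ are each at most $2\mathcal E$.

Lemma A.4(3) gives $z\le2v+4Px$ entrywise, and hence $Pz\le2Pv+4P^2x$. With entrywise absolute values, define

$$
r=2v+2Pv+4|Px-x|+4|P^2x-x| .
$$

Then

$$
z\le4x+r,\qquad Pz\le4x+r,\qquad\|r\|_\Lambda^2\le32\|v\|_\Lambda^2+256\,\mathcal E. \tag{11}
$$

*Step 4 (cost of the initial factors).* Since $c_i=\Lambda_iz_i(Pz)_i$ and $x_i,z_i\le2$, (11) gives

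$$
c_i\le2\Lambda_i(8+r_i)\qquad\text{and}\qquad c_i\le\Lambda_i(32x_i^2+2r_i^2).
$$

On $H$, the first bound and $2r_i\le1/\eta+\eta r_i^2$ yield

$$
\sum_{i\in H}c_i\le CS+\eta\|r\|_\Lambda^2 .
$$

On $B$, we have $64<c_i\le32+4r_i$, so $c_i\le8r_i$. Also $c_i\le\eta c_i^2$. Therefore

$$
\sum_{i\in B}c_i\le64\eta\|r\|_\Lambda^2 .
$$

On $N$, the second bound and $\delta_i\le\eta$ yield

$$
2\sum_{i\in N}\delta_ic_i\le128\sum_i\delta_ix_i^2+4\eta\|r\|_\Lambda^2 .
$$

Combine these with (9) and (11), noting that $69\cdot256\,\eta<1/8$. We get

$$
\ell(U)+\sum_{i\notin U}c_i\le CS+128\sum_i\delta_ix_i^2+\mathcal E/8 .
$$

On substituting into (10), the terms in $\mathcal E$ cancel:

$$
\Gamma\le CS+\sum_i\big(513\,\delta_ix_i^2-x_i^4/36\big).
$$

Each summand is at most $C\delta_i^2$ by maximizing over $x_i^2$, and at most $C\delta_i$ because $x_i\le2$. By (6), $\Gamma\le CS$. ∎

### A.5 The Matching Example

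On $\{\pm1\}^D$ with uniform $p$, let $h_J(t)=\frac12t^\top Jt$. Then $h_J\in\mathcal U(J)$. Put

$$
F(J)=\log\mathbb E_pe^{h_J}=\max_\sigma\{\mathbb E_\sigma h_J-{\rm KL}(\sigma\|p)\}.
$$

The maximizing Gibbs law has uniform marginals, by sign symmetry. We need only the following coarse estimate.

**Lemma A.6 (Value of the example).** *$F(J)\ge cS$.*

*Proof.* Take $\Sigma,\Lambda,\delta$ from Lemma A.1 and set $d_j=\min(\delta_j,1)$. Then $\sum_jd_j\delta_j\le8S$ and $\Lambda_jd_j\le2\delta_j$. For $0<\theta\le1/2$, take the Cholesky factorization

$$
\Sigma_\theta=(1-\theta)I+\theta\Sigma=TT^\top,\qquad y_j^2=\sum_{i<j}T_{ji}^2=1-T_{jj}^2 .
$$

*Step 1 (the Cholesky factor).* A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, by the series used in Lemma A.1. The identity

$$
(1-\theta)\Sigma_\theta^{-1}=I-\theta\{\theta I+(1-\theta)(\Lambda-J)\}^{-1}
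$$

therefore shows that $\Sigma_\theta^{-1}$ has nonpositive off-diagonal entries. The vector $(T_{ij}T_{jj})_{i\ge j}$ is the first column of the inverse of a trailing principal submatrix of $\Sigma_\theta^{-1}$. Hence $T$ is nonnegative, and $T_{jj}^2\ge1/(\Sigma_\theta^{-1})_{jj}$.

Both $\Sigma_\theta^{-1}\preceq(1-\theta)I+\theta\Sigma^{-1}$ and $\Sigma_\theta^{-1}\preceq I/(1-\theta)$ hold. Also $T_{ij}T_{jj}\le(TT^\top)_{ij}=\theta\Sigma_{ij}$ for $i>j$. These facts give

$$
y_j^2\le\theta d_j,\qquad0\le(JT)_{jj}\le2\theta\delta_j. \tag{12}
$$

*Step 2 (a sequential policy).* Generate signs $X_j$ recursively. Let $s_j=\sum_{i<j}T_{ji}\xi_i$, and let $m_j$ be $s_j$ clipped to $[-\frac12,\frac12]$. Draw $X_j$ with conditional mean $m_j$, and set $\xi_j=(X_j-m_j)/\sqrt{1-m_j^2}$.

The $\xi_j$ are martingale differences with conditional variance one and $|\xi_j|\le\sqrt3$. Thus $\mathbb Es_j^2=y_j^2$, and Azuma's inequality gives $\|s_j\|_{L^6}\le Cy_j$. A sign with mean $m$ has divergence at most $m^2/2+m^4$ from uniform. By the chain rule and (12),

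$$
{\rm KL}({\rm Law}(X)\|p)\le\sum_j(y_j^2/2+Cy_j^4)\le-\tfrac12\log\det\Sigma_\theta+C\theta^2S. \tag{13}
$$

*Step 3 (its utility).* The vector $Y=T\xi$ has covariance $\Sigma_\theta$. Write $X=Y+\zeta$, where

$$
\zeta_j=(m_j-s_j)+g_j\xi_j,\qquad g_j=\sqrt{1-m_j^2}-T_{jj}.
$$

We have $|m_j-s_j|\le4|s_j|^3$ and $|g_j|\le m_j^2+y_j^2$. So $\|m_j-s_j\|_{L^2}\le Cy_j^3$, while $\|g_j\|_{L^2}$ and $\|\zeta_j\|_{L^2}$ are at most $Cy_j^2$. Three error terms must be bounded.

First, $J\succeq-\Lambda$ gives

$$
\mathbb E\zeta^\top J\zeta\ge-C\theta^2\sum_j\Lambda_jd_j^2\ge-C\theta^2S .
$$

Second, $g_j$ is determined by earlier signs, so

$$
|\mathbb E[g_j\xi_j(JY)_j]|=|\mathbb Eg_j|\,(JT)_{jj}\le C\theta^2d_j\delta_j .
$$

Third, $\Sigma_\theta\le\Sigma$ entrywise and $J\Sigma=\Lambda\Sigma-I$. Hence $\mathbb E(JY)_j^2\le(J\Sigma J)_{jj}=\Lambda_j\delta_j$, and

$$
|\mathbb E[(m_j-s_j)(JY)_j]|\le C(\theta d_j)^{3/2}(\Lambda_j\delta_j)^{1/2}\le C\theta^{3/2}d_j\delta_j .
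$$

Together these give $\mathbb Eh_J(X)\ge\frac12{\rm tr}(J\Sigma_\theta)-C\theta^{3/2}S$. By concavity, the program's objective at $\Sigma_\theta$ is at least $\theta S$. With (13), we obtain $F(J)\ge(\theta-C\theta^{3/2})S$. Choose $\theta$ to be a small universal constant. ∎

*Proof of Theorem 3.1(b).* Take $u=h_J$. The Gibbs law pays no marginal penalty, so $V^\star=F(J)$. By Pinsker's inequality, a product policy with mean vector $m$ has value at most

$$
\tfrac12m^\top Jm-\tfrac12(1+\gamma)\|m\|_2^2\le0 .
$$

Thus $V^{\rm fact}=0$, and Lemma A.6 applies. ∎

### A.6 From Value Gaps to Exploitability

*Proof of Theorem 3.3.* (a) The unrestricted game is strictly concave–convex. Let $(\sigma,\tau)$ be its saddle point and $v$ its value. For every $\tau'$, the utility $\mathbb E_{s\sim\tau'}Q(\cdot,s)$ lies in $\mathcal U(J^A)$. By (3),

$$
\Phi(\bar\sigma,\tau')\ge\Phi(\sigma,\tau')-CS_1(J^A)\ge v-CS_1(J^A).
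$$

Likewise $\Phi(\sigma',\bar\tau)\le v+CS_1(J^B)$ for every $\sigma'$. Subtraction proves the first claim.

Now suppose both spectral radii are at most one. Move $A$'s factor marginals along zero-sum directions $\nu_i$. By (8), the second derivative of the expected payoff is at most $\rho(J^A)\sum_i\|\nu_i\|_1^2$. The second derivative of KL is $\sum_{i,a}\nu_i(a)^2/\pi_i(a)\ge\sum_i\|\nu_i\|_1^2$. The same reasoning applies to $B$. So the restricted game is concave–convex in the marginals and has a saddle point. At any such point, each policy is a best factored response. Theorem 3.1(a) then bounds each player's gain from an unrestricted deviation.

(b) Give each factor a sign, and write $\varepsilon^A,\varepsilon^B$ for the two sign vectors. Let each player's first factor also carry a label $(k,s)$, where $k$ indexes an opponent's factor and $s=\pm1$. Use uniform references and the payoff

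$$
Q=h_{J^A}(\varepsilon^A)-h_{J^B}(\varepsilon^B)+M\big(s^A\varepsilon^B_{k^A}-s^B\varepsilon^A_{k^B}\big).
$$

With either profile fixed, the last term is additive in the other player's factors. So the game has the required type.

Let $\pi^B$ be factored, with sign means $m$, and let $D_B$ be its number of factors. Player $A$ can draw its signs from the Gibbs law of $h_{J^A}$ and, independently, its label from the regularized best response. This gives

$$
\max_\sigma\Phi(\sigma,\pi^B)\ge F(J^A)-\tfrac12m^\top J^Bm+\log\Big(\frac1{D_B}\sum_k\cosh(Mm_k)\Big).
$$

Since $\cosh y\ge1+y^2/2$ and the logarithm is concave, the last term is at least $\|m\|_\infty^2\log(1+M^2/(2D_B))$. Also $\frac12m^\top J^Bm\le\|m\|_\infty^2\sum_{i<j}J^B_{ij}$. For large $M$, the right side is therefore at least $F(J^A)$ for every $m$.

Symmetrically, $\min_\tau\Phi(\pi^A,\tau)\le-F(J^B)$ for every factored $\pi^A$. Lemma A.6 completes the proof. ∎

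### A.7 Strong Interactions without a Marginal Penalty

*Proof of Proposition 3.2.* Set

$$
A=\frac{\kappa D^2}{32},\qquad k=\Big\lceil\frac43\Big(1+\frac A{\lambda D\log2}\Big)\Big\rceil,\qquad L=2^k .
$$

Let $d$ be Hamming distance. A ball of radius $D/2$ contains at most $2^DL^{D/2}$ points. Greedy selection therefore gives a code $\mathcal C\subset[L]^D$ with minimum distance at least $D/2$ and $|\mathcal C|\ge L^{D/2}2^{-D}$. Define

$$
u(t)=2\kappa\sum_{w\in\mathcal C}(D/8-d(t,w))_+^2 .
$$

At most one codeword contributes on any two-factor slice, since two contributors would be at distance less than $D/4+2$. The second differences of $y\mapsto2\kappa(D/8-y)_+^2$ lie in $[0,4\kappa]$. Hence $u\in\mathcal U(J)$ and $0\le u\le A$. The uniform distribution on $\mathcal C$ shows that

$$
V^\star\ge A-\lambda D(1+k/2)\log2\ge A/3-2\lambda D .
$$

Let $\pi$ be a product policy. Let $q$ be the mass it gives to the disjoint open balls of radius $D/8$ around the codewords. If $q\le6/\sqrt D$, its value is at most $qA\le A/6$.

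Suppose $q>6/\sqrt D$. By the Efron–Stein inequality, every $1$-Lipschitz function has variance at most $D/4$ under $\pi$. If every ball had mass below $q/3$, we could split the balls into two groups, each of mass at least $q/3$. The distance to the first group would then have variance at least $(q/3)^2(D/4)^2>D/4$, a contradiction.

So some ball, centered at $w$, has mass above $2/\sqrt D$. This forces $\mathbb E_\pi d(t,w)\le D/4$, since otherwise the variance of $d(t,w)$ would be at least $(2/\sqrt D)(D/8)^2>D/4$. By Fano's inequality in each factor, the entropy of $\pi$ is at most $D\log2+(D/4)\log L$. Thus

$$
\lambda{\rm KL}(\pi\|p)\ge\lambda D(3k/4-1)\log2\ge A,
$$

and $\pi$ has value at most zero.

We conclude that $V^\star-V^{\rm fact}\ge A/6-2\lambda D\ge\kappa D^2/384$. Finally, $S_\lambda(J)\le\kappa D^2/2$. ∎

### A.8 Comparison with the Row-Sum Bound

For a correlation matrix $\Sigma$, let $y_j$ be the multiple correlation of coordinate $j$ with its predecessors. Then $|\Sigma_{ij}|\le y_j$ for $i<j$, and $\log\det\Sigma=\sum_j\log(1-y_j^2)\le-\sum_jy_j^2$. Maximizing over $y$ gives

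$$
S_\lambda(\Delta/2)\le\frac1{8\lambda}\sum_j\Big(\sum_{i<j}\Delta_{ij}\Big)^2. \tag{14}
$$

For a pairwise utility with interaction terms $u_{ij}$, in the notation of §A.3,

$$
\mathbb E_\sigma u-\mathbb E_\pi u=\sum_{i<j}\mathbb E\langle u_{ij}(X_i,\cdot),\nu_j\rangle\le\tfrac12\sum_{i<j}\Delta_{ij}x_j .
$$

Subtracting $\lambda{\rm KL}(\sigma\|\pi)\ge\frac\lambda2\sum_jx_j^2$ shows that the right side of (14) also bounds $V^\star-V^{\rm fact}$. Its average over an ordering and the reverse ordering is at most $B_\lambda(\Delta)/2$.

## Appendix B. Further Related Work

**Mean-field theory and concentration.** Chatterjee and Dembo (2016), Basak and Mukherjee (2017) and Augeri (2021) control mean-field error through the complexity of a potential's gradients. Bobkov, Götze and Sambale (2019) use higher-order differences to prove concentration for functions of independent variables. Inequality (3) is a second-order statement of a related kind. It keeps the coefficient of KL equal to $\lambda$, which is needed to compare regularized values at the critical strength.

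**Log-determinant approximations.** The program $S_\lambda$ is a familiar Gaussian approximation. It is closely related to the adaptive TAP approximation of Opper and Winther (2001) and the relaxation of Wainwright and Jordan (2003). Li and Risteski (2016) approximate ferromagnetic log-partition functions within a constant factor. Their quantity includes the baseline entropy $D\log2$, so their guarantee does not resolve gaps of smaller order.

**Proof techniques.** Combining the entropy chain rule with Pinsker's inequality follows Marton (1986). The walk bounds are of the type introduced by Dobrushin (1970) and Föllmer (1982). Revealing some factors to weaken dependence among the others is the idea behind correlation rounding (Raghavendra and Tan, 2012; Jain, Koehler and Risteski, 2019). Lemma A.5 adapts the method of conditional expectations. Proposition 3.2 uses a Gilbert–Varshamov code to imitate the random energy model of Derrida (1981).

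**Relation to prior work.** To our knowledge, the new results are inequality (3) for arbitrary utilities, the resulting characterization of the worst-case factored gap for each interaction matrix, and the corresponding characterization for zero-sum games.
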